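# Nearly Instance-Optimal Rank Estimation for Sparse Generalized Regression with Gaussian Design and Monotone Likelihood Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the generalized regression model, the response is an unknown monotone function of a linear index and of unspecified noise. Rank methods are attractive there because one procedure serves every link and every noise law. This article studies, model by model, what that convenience costs. The design is Gaussian with an unknown, well-conditioned covariance, and the index vector is $s$-sparse in $\mathbb R^d$.

We construct a rank-based estimator that runs in nearly linear time and chooses its own amount of smoothing. For every monotone model whose overall rank association is detectable, its error is bounded through an explicit functional of the model. A companion functional gives a lower bound for every estimator, even one that is told the link and the noise up to a small bi-Lipschitz distortion of the index. If the model has a monotone likelihood ratio and polylogarithmic Hellinger variation, the two bounds agree up to a polylogarithmic factor in the sample size $N$.

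The optimal error can be far below the usual $\sqrt{k/N}$, where $k=s\log(ed/s)$. For transformation models with uniform or exponential noise and $k\le N^{1-\delta}$, it is $k/N+\sqrt k\,N^{-3/4}$ up to logarithms. Over the class of all monotone models, no single estimator has this optimality property.

## 1 Introduction

The generalized regression model of Han (1987) is
$$Y=D\circ\Lambda(X^{\mathsf T}\beta^*,\epsilon),\qquad X,\beta^*\in\mathbb R^d. \tag{1.1}$$
Here $D$ is nondecreasing, $\Lambda$ is increasing in both arguments, and $\epsilon$ is independent of $X$. The functions $D,\Lambda$ and the law of $\epsilon$ are unknown. We observe $N$ independent copies of $(X,Y)$ and want to estimate the direction of $\beta^*$, which has at most $s$ nonzero entries. Throughout, $k=s\log(ed/s)$.

### 1.1 A motivating question

Han, Ji, Ji and Wang (2017) used (1.1) to regress the activity of cis-regulatory elements on the expression of transcription factors. Each element has its own link and its own noise, and there are too many elements to model one at a time. They therefore fitted all of them with one smoothed rank estimator. They asked how much smoothing is needed, and noted that their estimator loses efficiency when a simple parametric model holds.

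Behind both points is one question. How much better could an analyst do who built the right model for each regression? A worst-case rate cannot answer it, because models of the form (1.1) differ greatly in difficulty. A response that switches on abruptly, or noise with a sharp edge, carries much more information than a smooth model does.

### 1.2 Existing works on generalized regression

In fixed dimension and under smoothness conditions, the maximum rank correlation estimator is root-$N$ consistent (Sherman, 1993). Fan, Han, Li and Zhou (2020) treat increasing dimension. For sparse models with Gaussian design, Han et al. (2017) bound the error of a local optimum of the smoothed rank correlation. Their bound is $(s\log d/N)^{1/6}$ plus a uniform deviation term. It assumes local convexity and sparsity of the smoothed target.

For Gaussian design, the lasso and its rank version estimate the direction at rates of order $\sqrt{s\log d/N}$ (Plan and Vershynin, 2016; Rejchel and Bogdan, 2020). These analyses treat the nonlinearity as additional noise. Dai, Song, Barber and Raskutti (2021) allow more general designs at rate $N^{-1/3}$.

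Faster rates are known in particular models. Examples are linear regression with nonregular errors (Smith, 1994) and sparse halfspaces (Zhang, Shen and Awasthi, 2020; Matsumoto and Mazumdar, 2022). We know of no published result that identifies the optimal error for an individual link and noise in (1.1) and attains it without knowing either.

### 1.3 Overview of key results

We compare with an oracle who knows $D$, $\Lambda$, the noise law and the design distribution. The oracle's only uncertainty, apart from $\beta^*$, is that the standardized index may first pass through an unknown bi-Lipschitz map close to the identity.

Cut the range of the index into windows of length $h$. For a window $I$, let $m(I)$ be the expected number of observations in $I$, multiplied by the squared Hellinger change of the response law across $I$. Roughly, accuracy $\theta$ is attainable exactly when
$$\max_{h\ge\theta}\ \frac{\theta^2}{h^2}\sum_{I:\ |I|=h,\ m(I)\ge1}m(I)\ \gtrsim\ k. \tag{1.2}$$
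The restriction $m(I)\ge1$ is the cost of not knowing the model. A window counts only if the change across it can be detected from the observations inside it. The maximizing $h$ is the appropriate amount of smoothing.

The precise results all assume a well-conditioned Gaussian design.

1. Theorem 4.3 shows that one rank-based estimator attains (1.2), up to logarithms, in every monotone model with detectable rank association. The change across a window is measured through events $\{Y>y\}$ and $\{Y<y\}$.
2. Theorem 4.6 gives the converse for every model and for accuracies between $N^{-2}$ and $\log^{-2}N$. The change is measured by Hellinger variation.
3. Theorem 4.7 combines the two. Under a monotone likelihood ratio, our estimator matches the oracle with $O((1+V_0)\log^6N)$ times as many observations, where $V_0$ is the total Hellinger variation. For every binary response $V_0\le2$. For fixed log-concave noise and a link of polynomial growth, $V_0$ is polylogarithmic.
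4. Proposition 4.9 shows that some condition beyond monotonicity is necessary for such a result.

The lower bound rests on an inequality which says that the Hellinger modulus of a model and that of a nuisance shift multiply (Lemma 4.5). It requires no smoothness, so one argument covers regular and nonregular models.

### 1.4 Other related works

Our notion of optimality follows Compton and Valiant (2025), who study adaptive location estimation. Compton and Schramm (2026) study linear regression with unknown noise in finite samples. In those problems the regression function has a known form.

The exponent $3/4$ is known for linear functionals of a Lipschitz support boundary (Korostelev and Tsybakov, 1993; Reiß and Selk, 2017). The lower bound of Reiß and Selk also uses independent local perturbations.

Several ingredients are borrowed. Refining an index by localizing around the current estimate appears in Hristache, Juditsky and Spokoiny (2001) and in Awasthi, Balcan and Long (2017). Our outer iteration is an orthogonal step followed by hard thresholding, as in Dai et al. (2021). Bhatt, Nazer, Ordentlich and Polyanskiy (2021) and Pensia, Jog and Loh (2023) showed that thresholding a likelihood ratio loses at most a logarithmic factor of information. Bounds on the second-order Fisher information of a convolution appear in Bobkov, Chistyakov and Götze (2014).

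### 1.5 Paper organization

Section 2 defines the benchmark and the estimator. Section 3 gives examples, Section 4 the theory, and Section 5 the limitations. All proofs are in the appendix.

### 1.6 Notation

Put $\ell=\log N$ and $L=2\sqrt\ell$. The standard normal law, density and distribution function are $\gamma$, $\varphi$ and $\Phi$. We write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ and $\|b\|_\Sigma^2=b^{\mathsf T}\Sigma b$. Mutual information is denoted by $\mathrm I$. Half-lines may be open or closed.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the number $\kappa$ in (A1), and $N$ exceeds such a constant. We often use the fact that $\varphi$ varies by a bounded factor on any interval of length $C/L$ that meets $[-L,L]$.

## 2 Problem setup and methods

For $b\ne0$ let $T_b=(X-\mu)^{\mathsf T}b/\|b\|_\Sigma$, and let $T=T_{\beta^*}$ be the standardized index.

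- **(A1).** $X\sim N_d(\mu,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[\kappa^{-1},\kappa]$. The vector $\beta^*$ has unit Euclidean norm and at most $s$ nonzero entries, where $2\le s\le d$.
- **(A2).** Given $X$, the response has law $Q_T$. The map $t\mapsto Q_t(A)$ is nondecreasing for every upper half-line $A$.

We call $Q=(Q_t)_{t\in\mathbb R}$ the *channel*. It may depend on $N$. Every model (1.1) satisfies (A2).

Let $\mathcal G$ be the set of functions $g$ whose difference quotients lie in $[1/2,2]$ and which satisfy $\sup_t|g(t)-t|\le1/L$. Put $Q^g_t=Q_{g(t)}$. For fixed $\mu$ and $\Sigma$, let $\mathcal M(Q)$ consist of all laws of $(X,Y)$ with $\beta^*$ as in (A1) and channel $Q^g$ for some $g\in\mathcal G$. The oracle of Section 1.3 knows that the data come from $\mathcal M(Q)$.

For an interval $I=[a,b]$, define its *separation* and its *Hellinger variation* by
$$S(I)=\sup_{A\text{ a half-line}}\Big(\sqrt{Q_b(A)}-\sqrt{Q_a(A)}\Big)^2,\qquad V(I)=\sup_{a\le t_0<\dots<t_r\le b}\sum_{j=1}^rH^2(Q_{t_{j-1}},Q_{t_j}).$$
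Then $S(I)\le H^2(Q_a,Q_b)\le V(I)$. Put $V_0=V([-L,L])$. For real $n>0$, the precise form of (1.2) is
$$\Psi_S(n,\theta)=\sup_{\theta\le h\le1/L}\ \sup_{\mathcal P}\ \frac{\theta^2}{h^2}\sum_{I\in\mathcal P}n\gamma(I)S(I). \tag{2.1}$$
Here $\mathcal P$ ranges over families of closed subintervals of $[-L,L]$ that have disjoint interiors, have common length $h$, and each satisfy $n\gamma(I)S(I)\ge1$. An empty supremum is zero. Define $\Psi_V$ in the same way with $V$ in place of $S$.

The overall rank association is
$$\rho=\rho(Q)=\mathbb E\{\operatorname{sign}(Y-Y')(T-T')\},$$
where $(T',Y')$ is an independent copy of $(T,Y)$.

We now describe the estimator. Its only inputs besides the data are $s$ and $\kappa$. Set
$$\eta=\frac1{16\kappa^4},\quad \zeta=\frac{\eta^2}4,\quad s'=\min\{d,\lceil(1+\zeta^{-2})s\rceil\},\quad r_j=(1-\zeta)^j\sqrt{1-\eta},\quad j_{\max}=\lceil2\ell/\zeta\rceil.$$
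Split the sample into $2(j_{\max}+1)$ batches of a common even size $n_0\asymp N/\ell$. Each round starts from a vector $b$, uses two new batches, and assigns weights $w_i$ to the second of them.

**Global weights.** Put $w_{2i-1}=-w_{2i}=\operatorname{sign}(Y_{2i-1}-Y_{2i})$.

**Local weights.** For each power of two $u\in[N^{-2},10\sqrt\kappa/L]$, bin the values $X_i^{\mathsf T}b$ of the first batch into cells $[iu,(i+1)u)$, $i\in\mathbb Z$. A *window* $J$ is a union of four consecutive cells. For an upper half-line $A$, call the last cell of $J$ its high end and the first cell its low end, and put $\varsigma(A)=1$. For a lower half-line, exchange the ends and put $\varsigma(A)=-1$.

Let $\hat n_J$ be the smaller of the two end counts, and discard $J$ if $\hat n_J=0$. Let $\hat p$ and $\hat p'$ be the fractions of responses that fall in $A$ at the high and the low end. Choose a closed half-line $A_J$, with an observed response as its endpoint, to maximize $\sqrt{\hat p}-\sqrt{\hat p'}$. Write $\hat\delta_J$ for the maximum and $\hat p_J$ for the corresponding $\hat p$. Retain $J$ if
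$$\hat m_J:=\hat n_J\hat\delta_J^2\ge64C_1^2\ell,$$
where $C_1\ge1$ is the absolute constant in (A.1).

Let $\hat M(u)$ be the sum of $\hat m_J$ over retained windows, and let $\hat u$ maximize $\hat M(u)/u^2$. On the second batch put
$$w_i=\sum_{J\text{ retained at width }\hat u}\varsigma(A_J)\,\frac{\hat\delta_J}{\sqrt{\hat p_J}}\,\mathbb 1\{X_i^{\mathsf T}b\in J,\ Y_i\in A_J\}.$$

**Update.** Let $\tilde w$ be the residual from the least squares regression of $w$ on a constant and $(X_i^{\mathsf T}b)_i$. Put $\Gamma=\sum_i\tilde w_iX_i$. Let $\|\Gamma\|_*$ be the largest Euclidean norm of a subvector with at most $3s'$ entries. Let $\operatorname{Top}$ keep the $s'$ entries of largest magnitude and set the rest to zero.

The starting point $b_0$ is the unit vector along $\operatorname{Top}(\Gamma)$, computed with global weights and $b=0$. If $\Gamma=0$, take any coordinate vector. For $j\ge0$, compute $\Gamma$ at $b=b_j$ and put
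$$b_{j+1}\ \propto\ \operatorname{Top}\big(b_j+\eta r_j\Gamma/\|\Gamma\|_*\big),\qquad\|b_{j+1}\|_2=1,$$
with $0/0=0$. Use global weights while $r_j>1/(5\kappa L)$ and local weights afterwards. The output is $\hat\beta=b_{j_{\max}}$.

**Remark 2.1.** The estimator uses the responses only through their ranks. Scanning one width amounts to sorting one batch, so the total cost is $O(Nd+N\log^2N)$ operations. The width $\hat u$ plays the role of the inverse smoothing parameter of Han et al. (2017). Here it is chosen anew in each round, and the response is dichotomized separately in each window.

## 3 Examples

The upper and lower bounds will match under the following condition, in which $K\ge1$.

- **(A3).** $V(I)\le K\{S(I)+N^{-2}\}$ for every closed interval $I\subset[-L,L]$.

The channel has a *monotone likelihood ratio* (MLR) if it has densities $q_t$ with $q_t(y)q_{t'}(y')\ge q_t(y')q_{t'}(y)$ whenever $t<t'$ and $y<y'$.

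We say that a noise law has *order* $a\in[1,2]$ if the channel of $Y=T+\epsilon$ satisfies
$$cx^a\le S([0,x])\le H^2(Q_0,Q_x)\le Cx^a,\qquad0<x\le1,$$
with constants that depend on the law. Uniform and exponential noise have order $1$. A gamma law with shape $a\in(1,2)$ has order $a$. Every law with finite Fisher information, including the Cauchy law, has order $2$. In that case the lower bound holds because some interval of length $x$ has probability at least $cx$.

**Proposition 3.1.**

(i) If $Q$ has MLR, then (A3) holds with $K=C(1+V_0)\ell$.

(ii) Let $Y=D(G(T)+\epsilon)$, where $D$ is strictly increasing, $G$ is nondecreasing, and $\epsilon$ has order $a\in[1,2]$. Then (A3) holds with $K=C\{1+G(L)-G(-L)\}^2$, where $C$ depends on the noise law.

Part (i) applies to the following models. In each, the bound on $V_0$ holds because $H^2$ is at most the $L^1$ distance.

- Every binary response satisfying (A2) has MLR, and $V_0\le2$.
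- Let $Y=D(G(T)+\epsilon)$, with $D,G$ nondecreasing and a log-concave noise density $f$. This model has MLR, and $V_0\le2\|f\|_\infty\{G(L)-G(-L)\}$. It includes the Gaussian Box–Cox and Tobit models, ordered choice models and the proportional hazards model.
- A Poisson response with nondecreasing mean $G(T)$ has MLR, and $V_0\le2G(L)$.

None of these statements requires $G$ to be continuous. For fixed noise and $G$ of polynomial growth, $K$ is polylogarithmic in $N$.

## 4 Theory

### 4.1 Attainable error

In this subsection (A1) and (A2) hold, and the data follow a law in $\mathcal M(Q)$. For a sufficiently large constant $C_0$, we assume
$$n\rho(Q)^2\ge k\quad\text{and}\quad\Psi_S(n,\theta)\ge k,\qquad\text{where }n=\frac N{C_0\ell^3}. \tag{4.1}$$
The first inequality provides a starting point. For a fixed channel with $\rho>0$, it only requires $N\gtrsim k\log^3N$.

Consider one round, started from a fixed unit vector $b\ne\pm\beta^*$. Let $\omega$ be the Euclidean angle between $b$ and $\beta^*$. Define $\vartheta\in(0,\pi)$ and a standard normal variable $W$, independent of $T_b$, by
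$$T=T_b\cos\vartheta+W\sin\vartheta.$$
For $b=0$, put $W=T$ and $\omega=\vartheta=\pi/2$. The first lemma shows that the weights correlate with the unobserved variable $W$.

**Lemma 4.1.** Fix $C_2>0$, and let (4.1) hold with $C_0$ large enough in terms of $C_2$ and $\kappa$. Suppose that either

(i) the weights are global and $\sin\vartheta\ge1/(10\kappa^2L)$, or

(ii) the weights are local and $\theta\le\vartheta\le1/L$.

Then, with probability at least $1-CN^{-3}$,
$$\sum_iw_iW_i>C_2\sqrt{k+\ell}\,\|w\|_2. \tag{4.2}$$

The second lemma turns this correlation into a direction of improvement.

**Lemma 4.2.** There is a constant $C_2$ such that, outside an event of probability $CN^{-3}$, inequality (4.2) implies
$$\Gamma^{\mathsf T}\beta^*\ge2\sqrt\eta\,\|\Gamma\|_*\sin\omega>0.$$

Iterating gives the upper bound. It needs neither MLR nor (A3).

**Theorem 4.3.** Assume (A1), (A2) and (4.1). Under every law in $\mathcal M(Q)$,
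$$\mathbb P\big(\|\hat\beta-\beta^*\|_2\le C\theta\big)\ge1-N^{-1}.$$

### 4.2 Unavoidable error

Let $P_\tau$ denote convolution with $N(0,\tau)$, and let $Z,Z'$ be independent standard normal variables. We first bound information by Hellinger increments.

**Lemma 4.4.** (i) Let $f\ge0$ be bounded, or integrable, or periodic and locally integrable. Then
$$\frac{(P_\tau f)'(t)^2}{P_\tau f(t)}\le\frac1\tau\,\mathbb E\Big[(Z-Z')^2\Big(\sqrt{f(t+\sqrt\tau Z)}-\sqrt{f(t+\sqrt\tau Z')}\Big)^2\Big].$$

(ii) Let $T_0,W$ be independent standard normal variables, and let $0<\theta\le1/L$. Given them, let $O$ have law $F_t$ at $t=\sqrt{1-\theta^2}\,T_0+\theta W$, where $(F_t)$ is a dominated family. Put $\bar\varphi=\max\{\varphi,\varphi(L)\}$ and $\Omega(x)=\int\bar\varphi(t)H^2(F_t,F_{t+x})\,dt$. Then
$$\mathrm I(W;O\mid T_0)\le C\int_0^\theta\sup_{0\le x\le\sigma}\Omega(x)\,\frac{d\sigma}\sigma.$$

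In the next lemma, $u$ is a nuisance shift and $z$ is side information about it. Two moduli that are only linear in $x$ combine to give a nearly quadratic one.

**Lemma 4.5.** Let $q_t(y)$ be probability densities indexed by a circle $\mathbb T$, and let $\pi(u,z)$ be a joint probability density with $u\in\mathbb R$. Suppose that, for all $x$,
$$\int_{\mathbb T}H^2(q_t,q_{t+x})\,dt\le A|x|,\qquad H^2\big(\pi,\pi(\cdot+x,\cdot)\big)\le B|x|.$$
Put $f_t(y,z)=\int q_{t+u}(y)\pi(u,z)\,du$. For each $x>0$ there is a function $\mathcal E\ge0$ on $\mathbb T$ such that
$$H^2(f_t,f_{t'})\le\mathcal E(t)+\mathcal E(t')\quad\text{if }|t-t'|\le2x,\qquad\int_{\mathbb T}\mathcal E\le CABx^2\log\Big(e+\frac1{Bx}\Big).$$

We apply this lemma with $u$ a local displacement of $g$, and with $z$ consisting of all observations but one. The resulting bound holds for every channel, monotone or not.

**Theorem 4.6.** Assume (A1). There is a constant $c_0>0$ with the following property. Let $n\le N$ be a positive integer, let $N^{-2}\le\theta\le\ell^{-2}$, and suppose that
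$$\Psi_V(n,\theta)\le c_0k/\ell^2.$$
Then every estimator $\tilde\beta$ based on $n$ observations satisfies
$$\sup_{\mathcal M(Q)}\mathbb P\big(\|\tilde\beta-\beta^*\|_2\ge c_0\theta\big)\ge\tfrac15.$$
The estimator may be randomized and may depend on $Q,\mu,\Sigma$ and $s$.

### 4.3 Main results

**Theorem 4.7.** Assume (A1)–(A3), and let $N^{-2}\le\theta\le\ell^{-2}$. Suppose that some estimator $\tilde\beta$ based on $n$ observations, possibly tailored to $Q,\mu,\Sigma$ and $s$, satisfies
$$\sup_{\mathcal M(Q)}\mathbb P(\|\tilde\beta-\beta^*\|_2\ge c_0\theta)<\tfrac15.$$
If
$$N\ge CKn\log^5N\qquad\text{and}\qquad N\rho(Q)^2\ge Ck\log^3N,$$
then $\|\hat\beta-\beta^*\|_2\le C\theta$ with probability at least $1-N^{-1}$, under every law in $\mathcal M(Q)$. For a channel with MLR, the first requirement becomes $N\ge C(1+V_0)\,n\log^6N$.

To state explicit rates, say that the *optimal error is $r$* if both of the following hold.

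- Throughout $\mathcal M(Q)$, our estimator has error at most $Cr\ell^3$ with probability at least $1-N^{-1}$.
- For every estimator based on $N$ observations, the supremum over $\mathcal M(Q)$ of the probability of an error at least $cr/\ell^2$ is at least $1/5$.

In the next two results, $k\le N^{1-\delta}$ for a fixed $\delta>0$. Constants may also depend on $\delta$ and on the fixed noise law or channel.

**Corollary 4.8.** Assume (A1).

(i) Let $Y=D(T+\sigma\epsilon)$, where $D$ is strictly increasing, $\epsilon$ has order $a\in[1,2]$, and $N^{-1+\delta}\le\sigma\le1$. The optimal error is
$$\sigma\Big(\frac kN\Big)^{1/a}+\sqrt k\,\Big(\frac{\sigma^a}N\Big)^{3/(2+2a)}.$$

(ii) Let $Q$ be a fixed channel that satisfies (A2) and has bounded Hellinger variation on $\mathbb R$. If $t\mapsto Q_t(A)$ is discontinuous for some half-line $A$, the optimal error is $k/N$.

For $a=2$, part (i) gives $\sigma\sqrt{k/N}$. Thus, up to logarithms, ranks suffice to reach the rate of sparse Gaussian linear regression, including its dependence on a small noise level.

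For $a=1$ and $\sigma=1$, part (i) gives $k/N+\sqrt k\,N^{-3/4}$. In fixed dimension this is slower than the rate $1/N$ available with a fully known link (Smith, 1994). The second term ceases to matter once $k\ge\sqrt N$.

The last result shows that (A3) cannot simply be dropped from Theorem 4.7.

**Proposition 4.9.** Assume (A1). There is a family of channels $Q^\chi$ of the form (1.1), with $V_0\le CL$ and $\rho\ge c$, that has two properties.

(i) An estimator that knows $\chi$ has error at most $Ck\ell^3/N$ throughout $\mathcal M(Q^\chi)$, with probability at least $1-N^{-1}$.

(ii) For every estimator that does not depend on $\chi$, there are $\chi$ and $\beta^*$ under which its error is at least $c\ell^{-2}\sqrt{k/N}$ with probability at least $1/6$.

## 5 Discussions

For the models of Section 3 with polylogarithmic $K$, building a separate model for each regression saves at most a polylogarithmic factor in the sample size. This holds once the rank association is detectable, provided the link is uncertain by the small distortions in $\mathcal G$.

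The results have several limitations.

1. Both proofs use the Gaussian design.
2. We have not optimized constants or logarithms, and we make no claim about small samples. In regular models with constant noise level, existing bounds have fewer logarithms.
3. When $K$ is large, Theorems 4.3 and 4.6 remain valid but need not agree. We do not determine the optimal error for a noiseless continuous response, where $V_0=\infty$.
4. The condition on $\rho$ excludes some signals confined to a remote tail of the index. The statistical query bounds of Diakonikolas et al. (2023) suggest that such signals are computationally harder to find. We do not prove that this condition is necessary.

## Appendix A Proofs

### A.1 Proof of Proposition 3.1

(i) Write $\phi_t=\sqrt{q_t}$ and $\alpha(t,t')=\int\phi_t\phi_{t'}=1-H^2(Q_t,Q_{t'})/2$. Put $\Delta_{t,t'}(y,y')=\phi_t(y)\phi_{t'}(y')-\phi_t(y')\phi_{t'}(y)$. For $t<t'<t''$, expanding the product gives the composition formula of Karlin (1968):
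$$\alpha(t,t')\alpha(t',t'')-\alpha(t,t'')=\tfrac12\iint\Delta_{t,t'}\Delta_{t',t''}.$$
By MLR the two factors have the same sign, so the right side is nonnegative.

Let $I=[a,b]$ and $H^2=H^2(Q_a,Q_b)$. Iterating the last inequality gives $1-H^2/2\le e^{-V(I)/2}$. Hence $V(I)\le2H^2$ if $H^2\le1$. In all cases $V(I)\le(2+V_0)H^2$.

For $j\ge1$ let $A_j=\{\phi_b>0,\ \phi_a\le(1-2^{-j})\phi_b\}$, and let $A_0=\emptyset$. By MLR, $A_j$ is a half-line up to a set on which both densities vanish. Therefore $4^{-j}Q_b(A_j)\le S(I)$.

On $A_j\setminus A_{j-1}$ we have $(\phi_b-\phi_a)^2\le4^{1-j}q_b$. So the region $\{q_b>q_a\}$ contributes at most $4rS(I)+4^{-r}$ to $H^2$, for every integer $r\ge1$. The same bound holds for $\{q_a>q_b\}$. Take $r=\lceil\log_2N\rceil$.

(ii) A strictly increasing $D$ changes neither $S$ nor $V$. Let $x$ be the increment of $G$ over $I$. The bound $H^2\le Cx^a$ extends to $x>1$ because $H^2\le2$. Since the order is at least one, $V(I)\le Cx^a$. Also $S(I)\ge c\min(x,1)^a$. The claim follows. ∎

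### A.2 Proof of Lemma 4.1

In this proof $c$ and $C$ do not depend on $C_0$ or $C_2$. Note that $n_0/n\ge cC_0\ell^2$.

(i) For independent $Y\sim Q_t$ and $Y'\sim Q_{t'}$, let $\tau(t,t')=|\mathbb E\operatorname{sign}(Y-Y')|$. By (A2),
$$\rho(Q^g)=\mathbb E\{|T-T'|\,\tau(g(T),g(T'))\}.$$
We have $|T-T'|\ge|g(T)-g(T')|/2$, and the density of $g(T)$ is at least $c\varphi$ on $[-L,L]$. Hence $\rho(Q^g)\ge c\rho(Q)-C/N\ge c\sqrt{k/n}$.

The variable $W-T\sin\vartheta$ is centered and independent of $(T,Y)$. Thus $\sum w_iW_i$ is a sum of $n_0/2$ independent sub-Gaussian terms, each with mean $\rho(Q^g)\sin\vartheta$. With probability $1-N^{-3}$, the sum is at least $\sqrt{n_0}\,(c\sqrt{C_0\ell k}-C\sqrt\ell)$. Since $\|w\|_2\le\sqrt{n_0}$, this proves (4.2).

(ii) We express cells and windows in the scale of $T_b$. The proof has four steps.

*Step 1: counts.* Let $\#R$ be the number of first-batch points $(T_{b,i},Y_i)$ in a rectangle $R$. The relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) give, with probability $1-N^{-3}$,
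$$\big|\sqrt{\#R}-\sqrt{n_0\mathbb P(R)}\big|\le C_1\sqrt\ell\quad\text{for all rectangles }R. \tag{A.1}$$
We work on this event. For a window and a half-line, let $p,p'$ be the population versions of $\hat p,\hat p'$. Apply (A.1) to an end cell times $A$ and to that cell times $\mathbb R$. This gives
$$|\sqrt{\hat p}-\sqrt p|,\ |\sqrt{\hat p'}-\sqrt{p'}|\le2C_1\sqrt{\ell/\hat n_J}. \tag{A.2}$$

*Step 2: every retained window carries signal.* Let $J$ be retained at width $u$, and take $A=A_J$. The right side of (A.2) is at most $\hat\delta_J/4$. Hence $p\asymp\hat p_J$ and $p-p'\ge c\hat\delta_J\sqrt{\hat p_J}$.

By (A.1), the end counts are comparable to their expectations. In particular $\gamma(J)\ge1/N$, so $J$ meets $[-L,L]$. Its length is at most $C/L$. Therefore $\varphi$ varies by a bounded factor on $J$, and $n_0\gamma(J)\asymp\hat n_J$.

The function $\bar Q_t(A)=\mathbb P(Y\in A\mid T_b=t)$ is smooth and monotone in $t$. Gaussian integration by parts gives
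$$\mathbb E\{W\mathbb 1(Y\in A)\mid T_b=t\}=\tan\vartheta\,\partial_t\bar Q_t(A).$$
Consequently
$$\mathbb E\{\varsigma(A)W\mathbb 1(T_b\in J,Y\in A)\}\ge\vartheta\,(p-p')\min_J\varphi.$$
Monotonicity also gives $\mathbb P(T_b\in J,Y\in A)\le\gamma(J)p$. Let $w_J$ be the term of the weight that belongs to $J$. Given the first batch,
$$|w_J|\le1,\qquad n_0\mathbb E(w_JW)\ge c\vartheta\hat m_J/u,\qquad n_0\mathbb Ew_J^2\le C\hat m_J. \tag{A.3}$$

*Step 3: enough windows are retained.* Let $f$ be nondecreasing with values in $[0,1]$, and let $F=P_{\sigma^2}f$. We first show that, for $t_1<t_2$,
$$\sqrt{F(t_2+\sigma)}-\sqrt{F(t_1-\sigma)}\ge\tfrac15\big(\sqrt{f(t_2)}-\sqrt{f(t_1)}\big). \tag{A.4}$$

Split $f$ into $\min\{f,f(t_1)\}$ and $f_+=(f-f(t_1))_+$. Put $x=P_{\sigma^2}f_+(t_2+\sigma)$, so that $x\ge\{f(t_2)-f(t_1)\}/2$. The function $f_+$ is a mixture of indicators of upper half-lines with endpoints at least $t_1$. By log-concavity of $\Phi$,
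$$P_{\sigma^2}f_+(t_1-\sigma)\le x\,\Phi(-1)/\Phi(1)\le x/5.$$
Thus $F(t_2+\sigma)-F(t_1-\sigma)\ge4x/5$, while $F(t_2+\sigma)\le f(t_1)+x$. The left side of (A.4) is at least $2x/(5\sqrt{f(t_1)+x})$. This expression increases in $x$, and (A.4) follows. By reflection, the analogous bound holds for nonincreasing $f$.

Choose $h$ and $\mathcal P$ for which the quantity in (2.1) is at least $k/2$. Put $m(I)=n\gamma(I)S(I)$ and $h'=\max(h,\vartheta)$. Choose the power of two $u$ with $5h'<u/\|b\|_\Sigma\le10h'$. It is among the scanned widths because $1/n\le h'\le1/L$.

For $I\in\mathcal P$, write $g^{-1}(I)=[t_1,t_2]$. The interval
$$\big[(t_1-\sin\vartheta)/\cos\vartheta,\ (t_2+\sin\vartheta)/\cos\vartheta\big]$$
has length at most $5h'$. It therefore lies in the two middle cells of some window $J(I)$. This window is within $C/L$ of $I$, so each end cell has probability at least $c(h'/h)\gamma(I)$.

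Apply (A.4) with $\sigma=\sin\vartheta$ and $f(t)=Q_{g(t)}(A)$, where $A$ nearly attains $S(I)$. For this half-line, the window $J(I)$ has $\sqrt p-\sqrt{p'}\ge c\sqrt{S(I)}$. Its smaller expected end count, multiplied by $(\sqrt p-\sqrt{p'})^2$, is therefore at least
$$c\,\frac{n_0}n\,\frac{h'}h\,m(I)\ge cC_0\ell^2.$$
By (A.1) and (A.2), $J(I)$ is retained and $\hat m_{J(I)}\ge c(n_0/n)(h'/h)m(I)$.

At most $Ch'/h$ members of $\mathcal P$ share a window. Hence $\hat M(u)\ge c(n_0/n)\sum_{\mathcal P}m(I)$. Since $\vartheta/h'\ge\theta/h$,
$$\frac{\vartheta^2\hat M(\hat u)}{\hat u^2}\ge\frac{\vartheta^2\hat M(u)}{u^2}\ge cC_0\ell^2k. \tag{A.5}$$

*Step 4: the second batch.* Write $\hat M=\hat M(\hat u)$, so that $\hat M\ge\ell$. Each point lies in four windows. By (A.3),
$$|w_i|\le4,\qquad n_0\mathbb Ew_i^2\le C\hat M,\qquad n_0\mathbb E(w_iW_i)\ge c\vartheta\hat M/\hat u.$$
Truncating the $W_i$ at $2L$ changes the sum with probability at most $N^{-3}$, and changes its mean by at most one. Bernstein's inequality then gives, with probability $1-CN^{-3}$,
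$$\|w\|_2^2\le C\hat M,\qquad\sum_iw_iW_i\ge c\vartheta\hat M/\hat u-C\ell\sqrt{\hat M}.$$
Together with (A.5), this proves (4.2). ∎

### A.3 Proof of Lemma 4.2

Write $W=(X-\mu)^{\mathsf T}v$ with $\|v\|_\Sigma=1$. Decompose
$$X-\mu=\frac{\Sigma b}{\|b\|_\Sigma}T_b+\Sigma v\,W+U,$$
omitting the first term if $b=0$. The Gaussian vector $U$ is independent of $(T_b,W,Y)$. Its covariance is at most $\Sigma$, and $U^{\mathsf T}\beta^*=0$. By the definition of $\tilde w$,
$$\Gamma=a\Sigma v+\Xi,\qquad a=\sum_i\tilde w_iW_i,\qquad\Xi=\sum_i\tilde w_iU_i.$$

Given the weights, $\Xi$ is centered Gaussian with covariance at most $\|w\|_2^2\Sigma$. A union bound over supports gives $\|\Xi\|_*\le C\sqrt{k+\ell}\,\|w\|_2$ with probability $1-N^{-3}$.

The regressors that define $\tilde w$ span at most two dimensions and are independent of $(W_i)$. Hence $|a-\sum w_iW_i|\le C\sqrt\ell\,\|w\|_2$ with the same probability.

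For large $C_2$, (4.2) therefore implies $a>\|\Xi\|_*$, and so $\|\Gamma\|_*\le2\sqrt\kappa\,a$. Comparing the distance from $\beta^*$ to $\mathbb Rb$ in the two norms gives $\sin\vartheta\ge\kappa^{-1}\sin\omega$. Thus
$$\Gamma^{\mathsf T}\beta^*=a\|\beta^*\|_\Sigma\sin\vartheta\ge a\kappa^{-3/2}\sin\omega.$$
Finally, $1/(2\kappa^2)=2\sqrt\eta$. ∎

### A.4 Proof of Theorem 4.3

We first record the effect of thresholding. Suppose that $s'<d$ and that $x$ is $s$-sparse. Every entry of $z$ discarded from the support of $x$ is dominated by at least $s'-s$ retained entries outside that support. These discarded entries therefore have norm at most $\zeta\|z-x\|_2$. Hence
$$\|\operatorname{Top}(z)-x\|_2\le(1+\zeta)\|z-x\|_2.$$
This is trivial when $s'=d$.

Let $z$ make an acute angle $\alpha$ with $\beta^*$, and take $x=\beta^*\|z\|_2/\cos\alpha$. Then $\|z-x\|_2=\|x\|_2\sin\alpha$. If $(1+\zeta)\sin\alpha<1$, it follows that $\operatorname{Top}(z)$ makes an acute angle with $\beta^*$, and that
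$$\sin\angle(\operatorname{Top}(z),\beta^*)\le(1+\zeta)\sin\alpha. \tag{A.6}$$

The rounds use independent batches. So Lemmas 4.1 and 4.2 apply in every round where their hypotheses hold, except with total probability at most $1/N$.

In each round, let $E$ be the union of the supports of $b$, of $\beta^*$ and of the new iterate. Replacing $\Gamma$ by its restriction $\Gamma_E$ in the numerator of the update does not change the new iterate. Moreover, $\|\Gamma_E\|_2\le\|\Gamma\|_*$, $\Gamma_E^{\mathsf T}b=0$ and $\Gamma_E^{\mathsf T}\beta^*=\Gamma^{\mathsf T}\beta^*$.

Let $j^*$ be the first index with $r_j<2\kappa\theta$. Every interval counted in $\Psi_S(n,\theta)$ has length at least $1/n$, so $k\le\Psi_S(n,\theta)\le\theta^2n^3$. Since $r_{j_{\max}}\le N^{-2}$, we have $j^*\le j_{\max}$. We claim that, for $j\le j^*$, the angle $\omega_j$ between $b_j$ and $\beta^*$ is acute and satisfies $\sin\omega_j\le r_j$.

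In the initial round, the cosine between $\Gamma_E$ and $\beta^*$ is at least $2\sqrt\eta$. By (A.6), $\sin\omega_0\le(1+\zeta)\sqrt{1-4\eta}\le r_0$.

Suppose that the claim holds at some $j<j^*$, and put $z=b_j+\eta r_j\Gamma_E/\|\Gamma\|_*$. If $\sin\omega_j<r_j/2$, then $z$ makes an acute angle with $\beta^*$ whose sine is at most $r_j/2+\eta r_j$.

Now let $\sin\omega_j\ge r_j/2$. Then $\sin\vartheta\ge r_j/(2\kappa)\ge\theta$. Comparing chords in the two norms gives $\vartheta\le5\kappa\sin\omega_j\le5\kappa r_j$. Lemma 4.1 therefore applies to whichever weights are used. By Lemma 4.2 and $\cos\omega_j\ge\sqrt\eta$,
$$\sin^2\angle(z,\beta^*)\le\sin^2\omega_j+\eta^2r_j^2-4\eta^{3/2}r_j\sin\omega_j\cos\omega_j\le(1-\eta^2)r_j^2,$$
and this angle is acute. In both cases (A.6) gives $\sin\omega_{j+1}\le(1+\zeta)\sqrt{1-\eta^2}\,r_j\le r_{j+1}$. This proves the claim.

In every round $\|z-b_j\|_2\le\eta r_j$. Since $b_j$ is an $s'$-sparse unit vector, thresholding and normalization each at most double this distance. Hence
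$$\|\hat\beta-\beta^*\|_2\le\sqrt2\,r_{j^*}+4\eta\sum_{j\ge j^*}r_j\le C\theta.\qquad∎$$

### A.5 Proof of Lemma 4.4

(i) Write $f_Z=f(t+\sqrt\tau Z)$. Then
$$(P_\tau f)'(t)=\frac1{2\sqrt\tau}\,\mathbb E\{(Z-Z')(f_Z-f_{Z'})\}.$$
Factor $f_Z-f_{Z'}$ as a difference of squares and apply the Cauchy–Schwarz inequality. The claim follows from $\mathbb E(\sqrt{f_Z}+\sqrt{f_{Z'}})^2\le4P_\tau f(t)$.

(ii) Let $f$ be bounded above and bounded away from zero. Differentiating $P_{\theta^2-\tau}(P_\tau f\log P_\tau f)$ in $\tau$ gives the classical identity
$$P_{\theta^2}(f\log f)-P_{\theta^2}f\log P_{\theta^2}f=\frac12\int_0^{\theta^2}P_{\theta^2-\tau}\Big[\frac{(P_\tau f)'^2}{P_\tau f}\Big]d\tau.$$
Insert (i) on the right. The resulting inequality extends to all $f\ge0$ with $P_{\theta^2}f<\infty$. Indeed, clipping $f$ decreases the increments of $\sqrt f$, and Fatou's lemma applies to the left side.

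Apply this inequality to the density of $F_t$ at each sample point. Integrate over the sample point and over $T_0$. We obtain
$$\mathrm I(W;O\mid T_0)\le\int_0^\theta\mathbb E\big\{\xi^2H^2(F_{U-\sigma\xi/2},F_{U+\sigma\xi/2})\big\}\frac{d\sigma}\sigma,$$
where $\xi\sim N(0,2)$ and $U\sim N(0,1-\sigma^2/2)$ are independent.

The density of $U$ is at most $2\bar\varphi$, and $\log\bar\varphi$ is $L$-Lipschitz. Divide the increment $\sigma|\xi|$ into $\lceil|\xi|\rceil$ equal parts and use the triangle inequality for $H$. Given $\xi$, the expectation of $H^2$ is at most
$$2\lceil|\xi|\rceil^2e^{L\sigma|\xi|}\sup_{0\le x\le\sigma}\Omega(x).$$
Since $L\sigma\le1$, averaging over $\xi$ proves the claim. ∎

### A.6 Proof of Lemma 4.5

A superscript $\tau$ denotes application of $P_\tau$ in $t$ or in $u$, and primes denote derivatives in that variable. Unmarked integrals run over all variables. Put
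$$J_1(\tau)=\int\frac{(f^{\tau\prime})^2}{f^\tau},\qquad J_2(\tau)=\int\frac{(f^{\tau\prime\prime})^2}{f^\tau}.$$
Define $J_q$ and $J_\pi$ like $J_1$, with $q$ and $\pi$ in place of $f$. Lemma 4.4(i) gives $J_q(\tau)\le CA/\sqrt\tau$ and $J_\pi(\tau)\le CB/\sqrt\tau$. By the Cauchy–Schwarz inequality, $J_1\le J_q$.

We may divide the smoothing between the two factors:
$$f^\tau_t=\int q^{\tau/2}_{t+u}\,\pi^{\tau/2}(u,\cdot)\,du,\qquad(f^\tau_t)''=-\int(q^{\tau/2}_{t+u})'\,(\pi^{\tau/2})'(u,\cdot)\,du.$$
Apply the Cauchy–Schwarz inequality in $u$ and integrate over $t,y,z$. This gives
$$J_2(\tau)\le J_q(\tau/2)J_\pi(\tau/2)\le CAB/\tau. \tag{A.7}$$

For almost every $(y,z)$, the function $p(t)=f^\tau_t(y,z)$ is either zero or smooth and positive on $\mathbb T$. It solves $\partial_\tau p=p''/2$. Integration by parts gives
$$\partial_\tau\int_{\mathbb T}\frac{p'^2}p=-\int_{\mathbb T}\frac{p''^2}p+\frac13\int_{\mathbb T}\frac{p'^4}{p^3}.$$
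Thus $J_1(\tau)\le J_1(\tau')+\int_\tau^{\tau'}J_2$ for $\tau\le\tau'$. Taking $\tau=x^2$ and $\tau'=\max(x^2,B^{-2})$ yields
$$J_1(x^2)\le CAB\log\{e+1/(Bx)\}. \tag{A.8}$$

Next, $\|\partial_\tau\sqrt{f^\tau}\|_{L^2}=\sqrt{J_2(\tau)}/4$, and $\sqrt{f^\tau}\to\sqrt f$ in $L^2$ as $\tau\to0$. By (A.7) and Minkowski's inequality,
$$\int_{\mathbb T}H^2(f_t,f_t^{x^2})\,dt\le CABx^2. \tag{A.9}$$

Let $\mathcal I(t)$ be the Fisher information of the family $f_t^{x^2}$, so that $\int_{\mathbb T}\mathcal I=J_1(x^2)$. For $t\le t'\le t+2x$ we have $H^2(f^{x^2}_t,f^{x^2}_{t'})\le(x/2)\int_t^{t+2x}\mathcal I$. By the triangle inequality, (A.8) and (A.9), the function
$$\mathcal E(t)=3H^2(f_t,f_t^{x^2})+\frac{3x}2\int_t^{t+2x}\mathcal I$$
has the required properties. ∎

### A.7 Proof of Theorem 4.6

The hypothesis implies $V_0<\infty$. Replace $Q_t$ by $Q_{L-1}$ for $t>L-1$, and by $Q_{1-L}$ for $t<1-L$. This does not increase $\Psi_V$. Uniformly over $\mathcal M(Q)$, it changes the law of the sample by at most $Ne^{-(L-2)^2/2}=o(1)$ in total variation. It therefore suffices to prove the bound with $1/4$ for the modified channel, which we still call $Q$.

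This channel has finite variation, so it is separable in Hellinger distance and hence dominated. The proof has five steps.

*Step 1: a partition.* Choose powers of two $h_-\in[8\theta,16\theta)$ and $h_+\in(1/(6L),1/(3L)]$. Then $h_-<h_+$. For a dyadic interval $I$, let $3I$ be its closed concentric triple, and put
$$M(I)=n\gamma(3I)V(3I).$$
Among dyadic intervals with lengths in $[h_-,h_+]$, call $I$ *good* if $|I|=h_-$ or $M(I)\le1$. The maximal good intervals partition $\mathbb R$. We call them *blocks*.

Adjacent blocks have lengths within a factor of two of each other. Indeed, suppose that $J$ is adjacent to $I$ and $|J|\le|I|/4$. Then $M(I)\le1$, and the dyadic parent $\hat J$ satisfies $3\hat J\subset3I$. So $\hat J$ is good, which contradicts the maximality of $J$.

*Step 2: a prior on $g$.* For each block $I$, let $\psi_I$ equal one within distance $|I|/8$ of $I$, vanish beyond distance $|I|/4$, and be linear in between. Let the variables $u_I$ be independent, with densities proportional to $\cos^2(32\pi u/|I|)$ on $|u|\le|I|/64$. Put
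$$g(t)=t+\sum_Iu_I\psi_I(t).$$
At most two terms of the sum are nonzero at any point. Hence the slopes of $g$ lie in $[3/4,5/4]$, and $|g(t)-t|\le3|I|/64$ for $t\in I$. In particular $g\in\mathcal G$.

*Step 3: a prior on $\beta^*$.* By the Varshamov–Gilbert bound, there is a set $\mathcal V$ of $(s-1)$-sparse unit vectors with first coordinate zero, pairwise distances at least $1/2$, and $\log|\mathcal V|\ge\max(ck,\log2)$.

Let $\mathbf e$ be the first coordinate vector, rescaled so that $\|\mathbf e\|_\Sigma=1$. For $v\in\mathcal V$, let $\bar v$ be $v-(\mathbf e^{\mathsf T}\Sigma v)\mathbf e$, rescaled in the same way. Let $\beta_v$ be the Euclidean unit vector along $\sqrt{1-\theta^2}\,\mathbf e+\theta\bar v$. These vectors are $s$-sparse, and by (A1) they are $c\theta$-separated. Draw $v$ uniformly from $\mathcal V$, independently of $g$.

Write $T_{0i}=(X_i-\mu)^{\mathsf T}\mathbf e$, $R_i=X_i-\mu-\Sigma\mathbf e\,T_{0i}$ and $W_i=R_i^{\mathsf T}\bar v$. The index of observation $i$ is $\sqrt{1-\theta^2}\,T_{0i}+\theta W_i$. Bold letters $\mathbf T_0,\mathbf R,\mathbf W,\mathbf Y$ denote the full samples.

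The law of $(\mathbf T_0,\mathbf Y)$ does not depend on $v$, and $\mathbf R$ is independent of $(v,\mathbf T_0)$. Therefore
$$\mathrm I(v;\text{data})=\mathrm I(v;\mathbf R\mid\mathbf T_0,\mathbf Y)\le\mathrm I(\mathbf Y;\mathbf R\mid\mathbf T_0,v)=\mathrm I(\mathbf Y;\mathbf W\mid\mathbf T_0).$$
Let $\mathcal Z=(T_{0i},W_i,Y_i)_{i\ge2}$. The variables $T_{0i}$ and $W_i$ are all independent. The chain rule and symmetry give
$$\mathrm I(v;\text{data})\le n\,\mathrm I(W_1;Y_1,\mathcal Z\mid T_{01}). \tag{A.10}$$

Let $F_t$ be the law of $(Y_1,\mathcal Z)$ given that the first index equals $t$, with $g$ integrated out. We apply Lemma 4.4(ii) to this family. Write $\Omega=\sum_I\Omega_I$, where $\Omega_I$ is the integral over the block $I$.

*Step 4: two bounds for one block.* We claim that, for $0<x\le\theta$,
$$n\Omega_I(x)\le CM(I)\,\frac x{|I|}, \tag{A.11}$$
and that
$$n\Omega_I(x)\le C\frac{x^2}{|I|^2}\log\frac{e|I|}x\qquad\text{if }M(I)\le1. \tag{A.12}$$

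Put $\nu(t)=V(3I\cap(-\infty,t])$. This function is nondecreasing and satisfies
$$H^2(Q_a,Q_b)\le\nu(b)-\nu(a)\quad(a<b\text{ in }3I),\qquad\int_{\mathbb R}\{\nu(t+x)-\nu(t)\}\,dt=xV(3I). \tag{A.13}$$
For $t\in I$, both $g(t)$ and $g(t+x)$ lie in $3I$. By joint convexity of $H^2$,
$$H^2(F_t,F_{t+x})\le\mathbb E\{\nu(g(t)+2x)-\nu(g(t))\}.$$
After a change of variables, the integral of the right side over $I$ is at most $CxV(3I)$. If $V(3I)=0$, both claims follow. Otherwise $3I\subset[-L,L]$, so $\bar\varphi\le C\gamma(3I)/|I|$ on $3I$. This proves (A.11).

For (A.12), convexity allows us to condition on all $u_J$ with $J\ne I$. Put $g_0=g-u_I\psi_I$, and let $\pi(u,z)$ be the conditional density of $(u_I,\mathcal Z)$. We verify the hypotheses of Lemma 4.5.

Shift $u_I$ by $x'$, where $|x'|\le|I|/32$. The prior changes by at most $Cx'^2/|I|^2$ in squared Hellinger distance. An observation in $\mathcal Z$ is affected only if its index $t$ lies in the support of $\psi_I$. Its response law then changes by at most $\nu(g(t)+|x'|)-\nu(g(t)-|x'|)$.

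Squared Hellinger distance is subadditive over independent observations. By (A.13) and $M(I)\le1$,
$$H^2(\pi,\pi(\cdot+x',\cdot))\le C\frac{x'^2}{|I|^2}+CM(I)\frac{|x'|}{|I|}\le C\frac{|x'|}{|I|}.$$
For larger $|x'|$ the final bound is trivial. Thus we may take $B=C/|I|$.

Extend the densities of $(Q_t)_{t\in3I}$ by reflection to a family $q_t$ of period $6|I|$. By (A.13), we may take $A=2V(3I)$.

For $t\in I$ we have $\psi_I(t)=\psi_I(t+x)=1$, because $x\le|I|/8$. The conditional versions of $F_t$ and $F_{t+x}$ are therefore $f_{g_0(t)}$ and $f_{g_0(t+x)}$, in the notation of Lemma 4.5. The two subscripts differ by at most $2x$. That lemma and a change of variables give
$$\int_IH^2(F_t,F_{t+x})\,dt\le C\,\frac{V(3I)}{|I|}\,x^2\log\frac{e|I|}x.$$
Multiplying by $Cn\gamma(3I)/|I|$ proves (A.12).

*Step 5: summation.* Use (A.12) when $M(I)\le1$. For every other block $|I|=h_-\asymp\theta$, and we use (A.11). By (A.10), Lemma 4.4(ii) and $\theta\ge N^{-2}$,
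$$\mathrm I(v;\text{data})\le C\ell\sum_{I:\,V(3I)>0}\frac{\theta^2}{|I|^2}\max\{1,M(I)\}.$$
At most $CL^2$ blocks in this sum have length $h_+$. Their total contribution is at most $C\ell^3\theta^2\le C/\ell$.

Every other block has a parent $\hat I$ that is not good, so $M(\hat I)\ge\max\{1,M(I)\}$. The interval $3\hat I$ lies in $[-L,L]$, has length in $[\theta,1/L]$, and is eligible in the definition of $\Psi_V(n,\theta)$. For each of the $O(\ell)$ possible lengths, these triples split into three families with disjoint interiors. Each parent has two children. Hence
$$\mathrm I(v;\text{data})\le C\ell^2\Psi_V(n,\theta)+C/\ell\le Cc_0k+C/\ell.$$

A rule that identifies $v$ with probability at least $3/4$ requires
$$\mathrm I(v;\text{data})\ge\mathrm{kl}(3/4,1/|\mathcal V|)\ge c\log|\mathcal V|.$$
This is Fano's inequality, with $\mathrm{kl}$ the Bernoulli divergence. For small $c_0$, no such rule exists. An estimator with error below $c_0\theta$ would identify $v$, so its probability of a larger error is at least $1/4$ on average over the prior. ∎

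### A.8 Proof of Theorem 4.7

By Theorem 4.6, $\Psi_V(n,\theta)>c_0k/\ell^2$. An interval eligible for $\Psi_V(n,\theta)$ has $V(I)\ge1/n\ge2KN^{-2}$. So (A3) gives $V(I)\le2KS(I)$, and therefore $\Psi_S(2Kn,\theta)\ge\Psi_V(n,\theta)$.

Directly from (2.1), $\Psi_S(\lambda n',\theta)\ge\lambda\Psi_S(n',\theta)$ for $\lambda\ge1$. Hence
$$\Psi_S\Big(\frac N{C_0\ell^3},\theta\Big)\ge\frac{N}{2C_0Kn\ell^3}\cdot\frac{c_0k}{\ell^2}\ge k.$$
Theorem 4.3 now applies. The last statement follows from Proposition 3.1(i). ∎

### A.9 Proof of Corollary 4.8

(i) The formula for $\rho$ in Section A.2 gives $\rho\ge c\,\mathbb P(|\epsilon-\epsilon'|<1)\ge c$. Put $h_n=(\sigma^a/n)^{1/(1+a)}$.

An interval of length $h$ has $V(I)\le C(h/\sigma)^a$. It can be eligible only if $h\ge ch_n$. Hence
$$\Psi_V(n,\theta)\le C\,\theta^2\max(\theta,h_n)^{a-2}h_n^{-1-a}. \tag{A.14}$$

Conversely, pack $[-1,1]$ with intervals of length $h=\max(\theta,Ch_n)$. If $h\le\min(\sigma,1/L)$, they are all eligible for $\Psi_S$. In that case $\Psi_S(n,\theta)$ is at least a constant multiple of the right side of (A.14).

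That expression is of order $k$ when $\theta$ is of order
$$r(n)=h_n\{(kh_n)^{1/a}+(kh_n)^{1/2}\},$$
and $r(N)$ is the stated rate. For the upper bound, take $n=N/(C_0\ell^3)$ and $\theta=Cr(n)\le C\ell^3r(N)$ in Theorem 4.3. The assumptions on $k$ and $\sigma$ make $h/\sigma$ polynomially small, so the packing is allowed. For the lower bound, take $n=N$ and $\theta=cr(N)/\ell^2$ in Theorem 4.6. This $\theta$ lies in $[N^{-2},\ell^{-2}]$ because $N^{-3/2}\le r(N)\le1$.

(ii) Here $\rho$ is a positive constant. A single interval of length $\theta$, centered at the discontinuity, gives $\Psi_S(n,\theta)\ge cn\theta$ for $C/n\le\theta\le1/L$. By superadditivity of $V$, we have $\Psi_V(n,\theta)\le n\theta V_0\le Cn\theta$. Apply Theorems 4.3 and 4.6 as in part (i). ∎

### A.10 Proof of Proposition 4.9

Let $\epsilon$ be standard normal and let $\chi\in\{0,1\}^{\mathbb Z}$. With $\oplus$ denoting addition modulo two, define
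$$B=\mathbb 1(T>0),\qquad j=\lfloor N^3(T+\epsilon)\rfloor+B,\qquad Y=2j+(\chi_j\oplus B).$$
Then $Y$ is nondecreasing in $T$ and in $\epsilon$. It has the form (1.1), with $\Lambda=Y+\Phi(T+\epsilon)$ and $D$ the integer part.

On each side of zero, the squared Hellinger distance between $Q^\chi_t$ and $Q^\chi_{t'}$ is at most $C|t-t'|$. At most one increment of a partition crosses zero, so $V_0\le CL$. Also $\rho\ge c$, because $Y/(2N^3)$ is within $2N^{-3}$ of $T+\epsilon$.

An estimator that knows $\chi$ recovers $j$, and then $B$, from $Y$. Corollary 4.8(ii), applied to the response $B$, proves (i).

For (ii), let the $\chi_j$ be independent fair bits, and take any $g\in\mathcal G$. The $N$ observed values of $j$ are distinct except with probability $C/N$. When they are distinct, the final bits of the responses are fair and independent of all $(X_i,j_i)$.

Omitting $B$ from the definition of $j$ amounts to shifting $\epsilon$ by at most $N^{-3}$. This changes the law of the sample by at most $CN^{-2}$ in total variation. Up to total variation $C/N$, the data can therefore be simulated from the model $g(T)+\epsilon$. The lower bound of Corollary 4.8(i), with $a=2$ and $\sigma=1$, gives the claim over $\bigcup_\chi\mathcal M(Q^\chi)$.

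The identity map $g$ already suffices. For the vectors $\beta_v$ of Section A.7, the Gaussian linear model has pairwise Kullback–Leibler divergences at most $CN\theta^2$. Fano's inequality therefore applies with $\theta=c\sqrt{k/N}$. ∎
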